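# Random Walks on Context Spaces beyond Self-Normalization: Co-occurrence Laws for Long Word Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the random walk model of text of Arora, Li, Liang, Ma and Risteski, the log co-occurrence probability of two words is approximately $\|v_w+v_{w'}\|^2/(2d)-2\log Z$. The proof assumes word vectors of length $O(\sqrt d)$. This makes the partition function nearly constant, but it also forces all $n$ words to have probability $\Theta(1/n)$.

We prove a co-occurrence formula with $o(1)$ error for vectors whose lengths may be polynomial in $n$, without concentration of the partition function. Vectors longer than $\sqrt{d\log Z}$ are inverted in the sphere of that radius, and explicit terms depending only on lengths are added. For i.i.d. scales, this shows that the original formula holds for lengths below $\sqrt{2d\log n}$ and fails above that threshold. It also shows that the model can produce Zipf's law while its PMI matrix keeps an inner product structure.

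## 1 Introduction

Many word embedding methods fit inner products of vectors to the pointwise mutual information
$$\mathrm{PMI}(w,w')=\log\frac{p(w,w')}{p(w)p(w')}.$$
Arora et al. (2015; 2016) derived this relation from a generative model. A hidden context $c$ moves slowly in $\mathbb R^d$ and emits the word $w$ with probability $e^{\langle v_w,c\rangle}/Z_c$. Their key step is *self-normalization*: for random word vectors of length $O(\sqrt d)$, the partition function $Z_c$ hardly depends on $c$.

Under this length assumption, the ratio between the largest and smallest word probabilities stays bounded as the vocabulary grows. Power laws require longer vectors. For sufficiently long vectors, however, a few words dominate each context and $Z_c$ does not concentrate.

This paper computes the co-occurrence probabilities in both regimes with one formula. We replace self-normalization by a different concentration property: the average over contexts that defines $p(w,w')$ hardly depends on the directions of the other $n-2$ words. Those words can therefore be integrated out, even when $Z_c$ fluctuates.

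## 2 Long word vectors: the questions and the answers

Theorem 1 of Arora et al. (2015) states that, for $d=\omega(\log^2 n)$ and distinct words,
$$
\log p(w,w')=\frac{\|v_w+v_{w'}\|^2}{2d}-2\log Z\pm o(1),\qquad
\log p(w)=\frac{\|v_w\|^2}{2d}-\log Z\pm o(1). \tag{2.1}
$$
The journal version (Arora et al., 2016) bounds the error by $\widetilde O(n^{-1/2})+\widetilde O(1/d)+O(\epsilon_2)$, where $\epsilon_2$ measures the speed of the walk.

Later work treats $k$-tuples of words (Bollegala et al., 2018), syntactic pairs (Frandsen and Ge, 2019), other symmetric priors (Khalife et al., 2021), and correlated Gaussian vectors of bounded variance (Lu et al., 2023). These results keep the scale of the vectors bounded. Xu et al. (2023) allow deterministic vectors, with an error bound quartic in their lengths, which is informative for short vectors. Yokoi et al. (2024) accommodate Zipf's law by putting the word frequencies into the model as a base measure. Two questions remain about the original model.

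**Question 1.** How long can the vectors be before (2.1) fails, and what replaces it?

**Question 2.** Can the model have Zipfian frequencies together with an inner product law for PMI?

For a fixed context and equal scales, $Z_c$ is the partition function of the random energy model (Derrida, 1981; Bovier et al., 2002). Its freezing at scale $\sqrt{2\log n}$ is classical, as is the limiting probability that two samples from its Gibbs measure differ. These facts do not determine $p(w,w')$ for a given pair in a fixed vocabulary, which is governed by rare contexts. Closer to our problem, Yang (2026) studies softmax weights averaged over queries in fixed dimension. That work finds a clipping of long queries and uses hypercontractivity to decouple two queries. We use a related inequality to decouple about $\log n$ contexts.

### 2.1 Our answers to Questions 1 and 2

Here is the intuition. Let $r=\|v_w\|/\sqrt d$. If the emission probability were $e^{\langle v_w,c\rangle}/Z$, the contexts producing $w$ would have $\langle v_w,c\rangle\approx r^2$. A probability cannot exceed one, so nothing is gained beyond $\langle v_w,c\rangle\approx\log Z$. An occurrence of $w$ therefore carries the information of the shorter vector
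$$\alpha_wv_w,\qquad \alpha_w=\min\{1,(\log Z)/r^2\}.$$

Theorem 1 shows that PMI is the inner product of these effective vectors, divided by $d$, plus a term determined by lengths alone. Corollaries 3 and 4 answer Question 1, and Corollary 5 answers Question 2.

## 3 Generative model

Write $\ell=\log n$. We let $n\to\infty$ with $d=\omega(\ell^2)$ and $d\le n$. Given the contexts, words are emitted independently with probabilities
$$p(w\mid c)=e^{\langle v_w,c\rangle}/Z_c,\qquad Z_c=\sum_u e^{\langle v_u,c\rangle}.$$

**Model details.** The word vectors are $v_w=s_w\hat v_w$, where the $\hat v_w\sim N(0,I_d)$ are independent. The scales $s_w\ge0$ are deterministic and may depend on $n$. Random scales independent of the $\hat v_w$ are handled by conditioning. Put
$$\kappa=\max_w s_w,\qquad r_w=\|v_w\|/\sqrt d.$$
Arora et al. assume $\kappa=O(1)$.

The walk is stationary, and its stationary law is one of the following:

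- uniform on the unit sphere;
- $N(0,I_d/d)$;
- a product law with symmetric coordinates, $\mathbb E c_i^2=1/d$ and $|c_i|\le2/\sqrt d$. In this case only, we also assume $\kappa^4=o(d)$.

The walk is *slow* if consecutive contexts satisfy, for every $c$,
$$
\mathbb E\Big[\exp\big(2\max_u|\langle v_u,c'-c\rangle|\big)\,\Big|\,c\Big]\le1+\epsilon_2,\qquad \epsilon_2=o(1). \tag{3.1}
$$
The step condition of Arora et al. (2015) is $\mathbb E[e^{4\kappa\ell\|c'-c\|_1}\mid c]\le1+\epsilon_2$. It implies (3.1) on the high probability event $\max_u\|v_u\|_\infty\le2\kappa\ell$.

**The constant $Z$.** Let $G(t)=\exp(-e^{-t})$ be the Gumbel distribution function, let $g=G'$, and let $\xi\sim N(0,1)$. Define
$$m_s(\tau)=1-\mathbb E\,G(\tau-s\xi),\qquad f_s(\tau)=\mathbb E\,g(\tau-s\xi).$$
These are the tail and density of $s\xi$ plus an independent Gumbel variable. Define $L$, $Z$ and a probability vector $\gamma$ by
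$$\sum_w m_{s_w}(L)=1,\qquad Z=e^L,\qquad \gamma_w=m_{s_w}(L).$$
For bounded scales, $Z$ is asymptotic to the mean partition function $\sum_w e^{s_w^2/2}$. In general, $\gamma_w$ is the nominal frequency of $w$.

We call the scales *regular* if, for a fixed $A\ge1$, we have $\kappa\le n^A$ and
$$
\min_w\gamma_w\ge n^{-A},\qquad \max_w\gamma_w\to0,\qquad \sum_w\gamma_w\log(1/\gamma_w)\ge\ell/A. \tag{3.2}
$$
Every choice of scales with $\kappa=O(\sqrt\ell)$ is regular (Appendix B). Zipf's law satisfies (3.2).

## 4 Co-occurrence probability

**Notation.** Let $p(w)$ be the probability of $w$ at a given position, and $p(w,w')$ the probability of $w,w'$ at consecutive positions. Put
$$a(s)=\min\{1,L/s^2\},\qquad \alpha_w=a(r_w).$$
We need a bias for each word and one function common to all words:
$$
b_w=\log\mathbb E\exp\big((1-\alpha_w)U-e^U\big),\qquad U\sim N(\alpha_wr_w^2-L,\;r_w^2),
$$
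$$
M(x)=\int_0^\infty z^{x-1}\exp\Big(-\sum_u\gamma_uz^{a(s_u)}\Big)\,dz .
$$
Neither depends on the directions of the word vectors.

**Theorem 1** *Let the scales be regular and fix $\eta\in(0,1)$. With probability $1-O(1/n)$ over the word vectors, for every slow walk and uniformly over distinct words $w,w'$,*
$$
\log p(w,w')=\frac{\|\alpha_wv_w+\alpha_{w'}v_{w'}\|^2}{2d}-(\alpha_w+\alpha_{w'})\log Z+b_w+b_{w'}+\log M(\alpha_w+\alpha_{w'})\pm o(1), \tag{4.1}
$$
$$
\log p(w)=\frac{\|\alpha_wv_w\|^2}{2d}-\alpha_w\log Z+b_w+\log M(\alpha_w)\pm o(1). \tag{4.2}
$$
*Moreover,*
$$
\mathrm{PMI}(w,w')=(1+o(1))\frac{\langle\alpha_wv_w,\alpha_{w'}v_{w'}\rangle}{d}+K_{ww'}\pm O(\epsilon). \tag{4.3}
$$
*Here $K_{ww'}$ depends only on $r_w$, $r_{w'}$ and the scales, and*
$$
K_{ww'}=\log\frac{M(\alpha_w+\alpha_{w'})}{M(\alpha_w)M(\alpha_{w'})}+o(1),\qquad
\epsilon=\frac{\ell^2}{d}+\frac{\ell}{\sqrt d}\|\gamma\|_2^{1-\eta}+\epsilon_2 .
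$$
*For a product stationary law, add $\kappa^4/d$ to $\epsilon$.*

The finer statement (4.3) matters because inner products of random vectors are small. When $\alpha_wr_w$ and $\alpha_{w'}r_{w'}$ are of order $\sqrt\ell$, the inner product term is typically of order $\ell/\sqrt d$. The first two terms of $\epsilon$ are of smaller order.

The main obstacle in the proof is that $Z_c$ cannot be taken out of the integral over contexts. For a set $S$ of words, let
$$P_S=\mathbb E_c\prod_{w\in S}p(w\mid c),\qquad q_S=\mathbb E\big[P_S\mid(\hat v_w)_{w\in S}\big],$$
where $c$ is uniform on the sphere. The next theorem takes the place of self-normalization.

**Theorem 2** *Let the scales be regular and fix $\eta\in(0,1)$. With probability $1-O(1/n)$, every set $S$ of one or two words satisfies*
$$P_S=\Big(1+O\big(\|\gamma\|_2^{1-\eta}\,\ell/\sqrt d\big)\Big)\,q_S .$$

Given Theorem 2, the argument runs as follows; the full proof is in Appendix A. In $q_S$, the scores $\langle v_u,c\rangle$ of the words outside $S$ are independent Gaussians. The Gumbel representation of softmax then writes $q_S$ as an integral over the winning score $\tau$. For $\tau=L+t$, the word $u$ exceeds this score with probability about $\gamma_ue^{-a(s_u)t}$. Integrating over $t$ gives $M$, and expanding in the cosine between $v_w$ and $v_{w'}$ gives the inner product.

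We state three consequences. The first recovers and extends (2.1).

**Corollary 3** *Fix $\delta\in(0,1)$ and suppose $\kappa^2\le(1-\delta)\log Z$. With probability $1-O(1/n)$, both formulas in (2.1) hold with error $O(\ell^2/d+n^{-\mu}+\epsilon_2)$, where $\mu=\delta^2/5$. If $\kappa=O(1)$, any fixed $\mu\in(0,1)$ is allowed.*

So even for bounded scales, the term $\widetilde O(n^{-1/2})$ of Arora et al. (2016) improves with our choice of $Z$.

**Corollary 4** *Fix $\beta>0$ and let $s_w=\beta\sigma_w\sqrt{2\ell}$, where the $\sigma_w$ are i.i.d. from a fixed law on $[0,1]$ whose support contains $1$. The following hold with probability $1-o(1)$.*

1. *If $\beta<1$, then (2.1) holds for all pairs of distinct words.*
2. *If $\beta>1$, put $\lambda_w=\min\{\beta,\sigma_w^{-2}\}$. Then $\alpha_w=\lambda_w/\beta+o(1)$ and*
$$K_{ww'}=\log\frac{\Gamma(\lambda_w+\lambda_{w'})}{\beta\,\Gamma(\lambda_w)\Gamma(\lambda_{w'})}+o(1).$$
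*In this case no choice of $Z$ makes (2.1) true for all pairs.*

**Corollary 5** *Let $p^*$ be any distribution on the words that satisfies (3.2). There are regular scales with $\kappa=o(\ell)$ and $\gamma=p^*$. For these scales, with probability $1-O(1/n)$, every word has*
$$\log p(w)=\log p^*(w)+O\big(1+\ell^{3/2}/\sqrt d\big).$$
*For Zipf's law $p^*(w)\propto1/w$, $1\le w\le n$, the scales can be chosen so that also*
$$
\mathrm{PMI}(w,w')=(2+o(1))\sqrt{\log\tfrac1{p^*(w)}\log\tfrac1{p^*(w')}}\;\cos(v_w,v_{w'})+K_{ww'}\pm O(\epsilon).
$$

Thus the model reproduces Zipf's law within constant factors at every rank once $d\ge\ell^3$. For a product stationary law, $d\ge\ell^4$ suffices.

## 5 Optimization objectives

Formula (2.1) motivates the squared norm objective of Arora et al., which ties the frequency of a word to the length of its fitted vector. For long vectors, (4.1) instead suggests fitting $\log p(w,w')$ by an inner product, free biases, and a function of $\alpha_w+\alpha_{w'}$. The vector appearing in the inner product is $\alpha_wv_w/\sqrt d$, of length $\min\{r_w,L/r_w\}$.

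Frequency increases with $r_w$ to leading logarithmic order, so this length first rises and then falls with frequency. Schakel and Wilson (2015) observed that shape for word2vec. We have run no experiments and do not claim that this mechanism causes their observation. Our theorems also retain the assumptions of independent Gaussian directions and a slow walk.

## References

S. Arora, Y. Li, Y. Liang, T. Ma, and A. Risteski. Random walks on context spaces: Towards an explanation of the mysteries of semantic word embeddings. arXiv:1502.03520v1, 2015.

S. Arora, Y. Li, Y. Liang, T. Ma, and A. Risteski. A latent variable model approach to PMI-based word embeddings. *TACL*, 4, 2016.

D. Bollegala, Y. Yoshida, and K. Kawarabayashi. Using $k$-way co-occurrences for learning word embeddings. *AAAI*, 2018.

A. Bovier, I. Kurkova, and M. Löwe. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Annals of Probability*, 30, 2002.

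S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 34, 2006.

W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280, 2015.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

A. Frandsen and R. Ge. Understanding composition of word embeddings via tensor decomposition. *ICLR*, 2019.

S. Khalife, D. Gonçalves, Y. Allouah, and L. Liberti. Further results on latent discourse models and word embeddings. *JMLR*, 22(270), 2021.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

J. Lu, Y. Jin, and T. Cai. Knowledge graph embedding with electronic health records data via latent graphical block model. arXiv:2305.19997, 2023.

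D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 1974.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Mathematics* 1206, 1986.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

A. Schakel and B. Wilson. Measuring word significance using distributed representations of words. arXiv:1508.02297, 2015.

Z. Xu, Z. Gan, D. Zhou, S. Shen, J. Lu, and T. Cai. Inference of dependency knowledge graph for electronic health records. arXiv:2312.15611, 2023.

N. Yang. Gaussian self-attention at long contexts: Sharp rates, score rank, and causal masks. arXiv:2611.40895, 2026.

S. Yokoi, H. Bao, H. Kurita, and H. Shimodaira. Zipfian whitening. arXiv:2411.00680, 2024.

# Supplementary Material: Proofs

## A Proofs of Theorems 1 and 2

We first derive Theorem 1 from Theorem 2 and Lemmas 6–10. The lemmas follow that proof, and Theorem 2 is proved in Section A.1.

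The letter $C$ denotes large constants that depend only on fixed parameters such as $A$ and $\eta$. *Negligible* means $n^{-\omega(1)}$. All estimates are uniform in the words. We use five known results.

- **(T1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(T2)** If $z$ has a log-concave density relative to $N(0,I)$, then $\mathbb Ee^{\langle y,z-\mathbb Ez\rangle}\le e^{\|y\|^2/2}$ for all $y$. This is the Bakry–Émery criterion with Herbst's argument (Ledoux, 2001, Chapter 5).
- **(T3)** A smooth Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_{L^k}\le C\sqrt k\,\big\|\|\nabla F\|\big\|_{L^k}$ for $k\ge2$ (Pisier, 1986).
- **(T4)** If $\zeta\sim N(0,\Sigma)$ with $\Sigma_{ii}=1$ and $\Sigma\preceq2I$, then $\mathbb E\prod_i h_i(\zeta_i)\le\prod_i(\mathbb Eh_i(\zeta_i)^2)^{1/2}$ for nonnegative measurable $h_i$ (Chen et al., 2015, Theorem 1).
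- **(T5)** For $k\le d$, the singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

Let $\rho_{ww'}$ be the cosine between $\hat v_w$ and $\hat v_{w'}$. By Gaussian concentration and a union bound, with probability $1-O(1/n)$, all distinct words satisfy
$$
\big|\|\hat v_w\|/\sqrt d-1\big|\le C\sqrt{\ell/d},\qquad |\rho_{ww'}|\le C\sqrt{\ell/d}, \tag{A.1}
$$
$$
\|\hat v_w\|_\infty\le C\sqrt\ell,\qquad \|\hat v_w\|_4^4\le Cd. \tag{A.2}
$$
For the last bound, the function $\|\cdot\|_4$ is $1$-Lipschitz with mean at most $(3d)^{1/4}$, and $\sqrt\ell\le d^{1/4}$.

**Proof of Theorem 1.**

*Step 1: computing $q_S$.* This step does not use Theorem 2. Substituting $z=e^{-\tau}$ gives, for any nonempty set $S$,
$$
(|S|-1)!\prod_{w\in S}p(w\mid c)=\int_{\mathbb R}\prod_{w\in S}g(\tau-\langle v_w,c\rangle)\prod_{u\notin S}G(\tau-\langle v_u,c\rangle)\,d\tau. \tag{A.3}
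$$
For $|S|=1$ this is the Gumbel representation of softmax (McFadden, 1974).

Fix $S=\{w\}$ or $S=\{w,w'\}$, with vectors satisfying (A.1). For a unit vector $c$, the other scores are independent $N(0,s_u^2)$. Hence $q_S=\int\nu\,\Phi_S\,d\tau$, where
$$
\nu(\tau)=\mathbb E_c\prod_{w\in S}g(\tau-\langle v_w,c\rangle),\qquad \Phi_S(\tau)=\prod_{u\notin S}(1-m_{s_u}(\tau)).
$$
Let $(\xi_w)_{w\in S}$ be standard jointly Gaussian variables with correlation $\rho$, and define
$$F_\rho(\tau)=\mathbb E\prod_{w\in S}g(\tau-r_w\xi_w),\qquad Q_\rho=\int F_\rho\,\Phi_S\,d\tau.$$
In particular $F_0=\prod_{w\in S}f_{r_w}$. We take $\rho=\rho_{ww'}$ for a pair and $\rho=0$ for a single word. Lemma 8 gives $Q_0\ge n^{-C}$.

For a pair, $Q_\rho=\mathbb EH(\xi_w,\xi_{w'})$ with
$$H(z_1,z_2)=\int g(\tau-r_wz_1)\,g(\tau-r_{w'}z_2)\,\Phi_S(\tau)\,d\tau\in(0,1].$$
Both $g$ and $G$ are log-concave, so (T1) shows that $\Phi_S$ and then $H$ are log-concave. Let $\Theta=\mathbb E[z_1z_2H(z)]/Q_0$ for $z\sim N(0,I_2)$. Lemma 9 and (A.1) give
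$$\log Q_\rho=\log Q_0+\rho\Theta+O(\ell^2/d),\qquad Q_\rho\ge n^{-C}. \tag{A.4}$$
This also holds for a single word, with $\Theta=0$.

Put $j=|S|$. The projection $z$ of $\sqrt d\,c$ onto the span of $(\hat v_w)_{w\in S}$ has density
$$(1+O(1/d))\,(2\pi)^{-j/2}\,(1-\|z\|^2/d)_+^{(d-j-2)/2}.$$
Its ratio to the standard Gaussian density is at most $C$ everywhere. For fixed $B$, the ratio is $1+O(\ell^2/d)$ on $\|z\|^2\le B\ell$, and the complement has probability $O(n^{-B/2})$ under both laws. Taking $B$ large, and using $d\le n$ and $Q_\rho\ge n^{-C}$, we obtain
$$\nu\le CF_\rho,\qquad q_S=(1+O(\ell^2/d))\,Q_\rho. \tag{A.5}$$

*Step 2: returning to the model.* Let $\Delta=\max_u|\langle v_u,c'-c\rangle|$. Then $p(w'\mid c')/p(w'\mid c)\in[e^{-2\Delta},e^{2\Delta}]$. By (3.1) and Jensen's inequality, the mean of this ratio given $c$ lies between $(1+\epsilon_2)^{-1}$ and $1+\epsilon_2$. So we may set $c'=c$, at a relative cost $O(\epsilon_2)$.

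Theorem 2, (A.4) and (A.5) give $P_S\ge n^{-C}$, so Lemma 10 lets us replace the stationary law by the uniform law on the sphere. Writing $p(S)$ for $p(w)$ or $p(w,w')$, we conclude that
$$\log p(S)=\log Q_\rho+O(\epsilon)=\log Q_0+\rho\Theta+O(\epsilon). \tag{A.6}$$

*Step 3: the closed form.* We have $f_{r_w}(L)=\mathbb E\exp(X-e^X)$ for $X\sim N(-L,r_w^2)$. Tilting the law of $X$ by $e^{\alpha_wX}$ gives exactly
$$\log f_{r_w}(L)=\alpha_w^2r_w^2/2-\alpha_wL+b_w.$$
By Lemma 8,
$$\log Q_0=\sum_{w\in S}\log f_{r_w}(L)+\log M\Big(\sum_{w\in S}\alpha_w\Big)+o(1).$$
For a pair, the additive estimate of $\Theta$ in that lemma gives
$$\rho\Theta=\alpha_w\alpha_{w'}\langle v_w,v_{w'}\rangle/d+O(\ell/\sqrt d).$$
Substituting in (A.6) proves (4.1) and (4.2).

Finally, display the dependence of $Q_0$ on $S$ and define
$$K_{ww'}=\log Q_0(\{w,w'\})-\log Q_0(\{w\})-\log Q_0(\{w'\}).$$
This involves no directions, and it has the stated asymptotic form. Equation (4.3) follows from (A.6) and the multiplicative estimate of $\Theta$ in Lemma 8. ∎

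For $\tau>0$, define
$$
a_s(\tau)=\min\{1,\tau/s^2\},\qquad
J_s(\tau)=\int_0^\tau a_s(t)\,dt=\begin{cases}\tau-s^2/2,&s^2\le\tau,\\ \tau^2/(2s^2),&s^2>\tau.\end{cases}
$$
With $a=a_s(\tau)$, we have $a\tau/2\le J_s(\tau)\le a\tau$ and $(as)^2\le a\tau$.

**Lemma 6** *Let $a=a_s(\tau)$ and $\theta_s(\tau)=-sf_s'(\tau)/f_s(\tau)$. Then $|\theta_s(\tau)-as|\le2$. As $T=\tau/(1+s)\to\infty$, uniformly in $s\ge0$, we have $a\tau\to\infty$ and*
$$
-\frac{f_s'(\tau)}{f_s(\tau)}\sim a,\qquad \frac{f_s(\tau)}{m_s(\tau)}\sim a,\qquad \log\frac1{m_s(\tau)}\sim J_s(\tau).
$$

**Proof.** Reweight the law of $\xi$ by $g(\tau-s\xi)$, and write $\mathbb E_*$ for the resulting expectation. Gaussian integration by parts gives $\theta_s(\tau)=\mathbb E_*\xi$. The reweighted density is proportional to $e^{-V}$, where
$$V(x)=x^2/2-sx+e^{sx-\tau},\qquad V''\ge1.$$
We have $V'(as)\ge0$ and $V'(as-1)\le-1+se^{-s}<0$. So the mode $x_*$ lies in $[as-1,as]$. Also
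$$\mathbb E_*(\xi-x_*)^2\le\mathbb E_*[(\xi-x_*)V'(\xi)]=1.$$
This proves $|\theta_s(\tau)-as|\le2$. For $T\ge1$ we have $a\tau\ge T$.

If $s^2>\tau/2$, then $as\ge\min\{\sqrt{\tau/2},T\}\to\infty$, and $-f_s'/f_s\sim a$ follows. If $s^2\le\tau/2$, then $a=1$ and $-f_s'/f_s=1-\mathbb E_*e^{s\xi-\tau}$. The reweighted law is $N(s,1)$ weighted by a decreasing function, so
$$\mathbb E_*e^{s\xi-\tau}\le e^{3s^2/2-\tau}\le e^{-\tau/4}.$$
This proves the first asymptotic relation.

For $t\ge0$ we have $a\le a_s(\tau+t)\le a(1+t/\tau)$. By the first relation, $f_s(\tau+x/a)/f_s(\tau)$ tends to $e^{-x}$ and is at most $e^{-x/2}$ for $x\ge0$. Integrating over $x$ proves the second relation.

For the third, fix $T_0\ge1$ and put $\tau_0=T_0(1+s)$. Then $J_s(\tau_0)\le2T_0^2$ and
$$m_s(\tau_0)\ge\Pr[\xi>T_0]\,(1-G(T_0)). \tag{A.7}$$
Integrate the second relation from $\tau_0$ to $\tau$. The terms at $\tau_0$ are bounded in terms of $T_0$, while $J_s(\tau)\to\infty$. Letting $T\to\infty$ and then $T_0\to\infty$ finishes the proof. ∎

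Put
$$h=\ell/L,\qquad \Psi(\tau)=\sum_um_{s_u}(\tau),\qquad \Psi_0(t)=\sum_u\gamma_ue^{-a(s_u)t}.$$

**Lemma 7** *For regular scales and $|S|\le3$, the following hold.*

1. *$L/(1+\kappa)\to\infty$, so Lemma 6 applies uniformly for $\tau\ge L/2$ and $s\le2\kappa$.*
2. *Every word has $a(s_u)\le Ch$. The words with $a(s_u)\ge h/C$ have total $\gamma$-mass at least $1/C$.*
3. *For $0\le t\le L/2$, we have $\Psi(L-t)\ge e^{ht/C}/C$ and $\Phi_S(L-t)\le C\exp(-e^{ht/C}/C)$. Also, $\Phi_S$ is negligible on $(-\infty,L/2]$ and at least $1/C$ on $[L,\infty)$.*
4. *Under (A.1), both $f_{r_w}(L)$ and $f_{r_w}(3L)$ are at least $n^{-C}$, and so is $\alpha_w$.*

**Proof.** Part 1 follows from (A.7) and $\max_u\gamma_u\to0$.

Lemma 6 now gives $a(s_u)L\asymp\log(1/\gamma_u)\le A\ell$. By the entropy bound in (3.2), the words with $\log(1/\gamma_u)\ge\ell/(2A)$ have mass at least $1/(2A^2)$. This proves part 2.

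For these words, $f_{s_u}/m_{s_u}\ge h/C$ on $[L/2,L]$, which gives the lower bound on $\Psi$. The function $\Phi_S$ is increasing and satisfies $\Phi_S\le e^{3-\Psi}$ and $\Phi_S(L)\to1/e$. Since $hL/2=\ell/2$, part 3 follows.

For part 4, use $\alpha_w\ge\min\{1,L/(4\kappa^2)\}\ge n^{-C}$ and $J_{r_w}(3L)\le9J_{r_w}(L)\le C\ell$ in Lemma 6. ∎

**Lemma 8** *Let $S$ have one or two words satisfying (A.1), and put $\bar\alpha=\sum_{w\in S}\alpha_w$. Then*
$$Q_0=(1+o(1))F_0(L)M(\bar\alpha),\qquad \bar\alpha M(\bar\alpha)\asymp1,\qquad Q_0\ge n^{-C}.$$
*For a pair, put $\theta=\alpha_wr_w$ and $\theta'=\alpha_{w'}r_{w'}$. Then both $\Theta=(1+o(1))\theta\theta'$ and $\Theta=\theta\theta'+O(\sqrt\ell)$ hold.*

**Proof.** By Lemmas 6 and 7, $\bar\alpha L\to\infty$, $\bar\alpha\le Ch$ and $F_0(L)\ge n^{-C}$. Since $\int F_0\le1$, the range $\tau<L/2$ contributes negligibly to $Q_0$.

On the remaining range, substitute $\tau=L+x/\bar\alpha$. The integrands of $\bar\alpha Q_0/F_0(L)$ and $\bar\alpha M(\bar\alpha)$ are, respectively,
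$$\frac{F_0(\tau)}{F_0(L)}\Phi_S(\tau)\qquad\text{and}\qquad e^{-x}e^{-\Psi_0(x/\bar\alpha)}.$$
By Lemmas 6 and 7 and $h/\bar\alpha\ge1/C$, both are bounded on their domains by
$$e^{-x/2}\quad(x\ge0),\qquad C\exp\big(2|x|-e^{|x|/C}/C\big)\quad(x<0). \tag{A.8}$$

We show that their difference tends to zero for bounded $x$. For such $x$, $t=x/\bar\alpha$ is $o(L)$. Lemma 6 gives $F_0(\tau)/F_0(L)\to e^{-x}$ and
$$\Psi(L+t)=\sum_u\gamma_ue^{-(1+o(1))a(s_u)t}.$$
Fix $R>0$. If $t\ge-R/h$, then every $a(s_u)t$ is at least $-CR$, so $\Psi(L+t)-\Psi_0(t)\to0$. If $t<-R/h$, both sums are at least $e^{R/C}/C$. As $R$ is arbitrary, $e^{-\Psi(L+t)}-e^{-\Psi_0(t)}\to0$. Also $\Phi_S(\tau)-e^{-\Psi(\tau)}\to0$, because $\max_um_{s_u}(L/2)\to0$.

Dominated convergence now shows that the two integrals differ by $o(1)$. The second is at most $C$ by (A.8), and at least $1/e$ because $\Psi_0\le1$ on $[0,\infty)$. This proves the first three claims.

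For a pair, let $\pi$ be the probability density $F_0\Phi_S/Q_0$. Gaussian integration by parts gives
$$\Theta=\int\theta_{r_w}(\tau)\,\theta_{r_{w'}}(\tau)\,\pi(\tau)\,d\tau,$$
where $\theta_s=-sf_s'/f_s$ on all of $\mathbb R$. The range $\tau<L/2$ has negligible $\pi$-mass. Since $g'$ is bounded and integrable, it contributes at most $Cr_wr_{w'}\Phi_S(L/2)/Q_0$ in absolute value. This is a negligible multiple of $\theta\theta'$.

For $\tau\ge L/2$, put $y=(\tau-L)/L=x/(\bar\alpha L)$. Then $|r_wa_{r_w}(\tau)-\theta|\le\theta|y|$. Lemma 6 gives both
$$\theta_{r_w}(\tau)=(1+o(1))\,\theta\,(1+O(|y|))\quad\text{and}\quad\theta_{r_w}(\tau)=\theta\,(1+O(|y|))+O(1),$$
and likewise for $w'$. By (A.8),
$$\int_{\tau\ge L/2}(|y|+y^2)\,\pi\,d\tau\le \frac{C}{\bar\alpha L}.$$
Since $\theta^2,\theta'^2\le\bar\alpha L\le C\ell$, multiplying and integrating gives both estimates of $\Theta$. ∎

**Lemma 9**

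1. *Suppose $\mathbb Ee^{\langle y,z\rangle}\le e^{\|y\|^2/2}$ for all $y$. If $0\le H\le1$ and $I=\mathbb EH(z)>0$, then $\|\mathbb E[zH(z)]\|\le I\sqrt{2\log(1/I)}$.*
2. *Let $H:\mathbb R^2\to(0,1]$ be log-concave, and let $I_\rho$ be its mean under a standard Gaussian pair of correlation $\rho$. Put $\Lambda=\log(e/I_0)$ and $\Theta=\mathbb E[z_1z_2H(z)]/I_0$ for $z\sim N(0,I_2)$. Then $|\Theta|\le C\Lambda$, and for $|\rho|\le1/C$,*
$$\log I_\rho=\log I_0+\rho\Theta+O(\rho^2\Lambda).$$

**Proof.** Let $\mathbb E_*$ denote expectation after reweighting by $H$, and let $\bar z=\mathbb E_*z$. Jensen's inequality gives
$$e^{\|\bar z\|^2}\le\mathbb E_*e^{\langle\bar z,z\rangle}\le e^{\|\bar z\|^2/2}/I.$$
This is part 1.

For part 2, write $z=\bar z+\zeta$. Then $\|\bar z\|^2\le2\Lambda$, and (T2) shows that $\zeta$ is subgaussian with $\mathbb E_*e^{\|\zeta\|^2/4}\le2$. This bounds $\Theta=\mathbb E_*z_1z_2$.

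The ratio $I_\rho/I_0$ is the $\mathbb E_*$-mean of the ratio of the two Gaussian densities. The logarithm of that density ratio is $\rho z_1z_2+O(\rho^2(1+\|z\|^2))$, which equals
$$\rho\Theta+\rho(\bar z_1\zeta_2+\bar z_2\zeta_1)+\rho(\zeta_1\zeta_2-\mathbb E_*\zeta_1\zeta_2)+O\big(\rho^2(\Lambda+\|\zeta\|^2)\big).$$
Jensen's inequality gives the lower bound. For the upper bound, apply Hölder's inequality to the last three terms. The linear term contributes $O(\rho^2\Lambda)$ by (T2). The centered quadratic term is subexponential and contributes $O(\rho^2)$. The last term contributes $O(\rho^2\Lambda)$. ∎

**Lemma 10** *Assume (A.2), $|S|\le2$ and $P_S\ge n^{-C}$. Then $\mathbb E\prod_{w\in S}p(w\mid c)$ equals $(1+O(\ell^2/d))P_S$ under the Gaussian stationary law. It equals $(1+O((\ell^2+\kappa^4)/d))P_S$ under a product stationary law.*

**Proof.** *Gaussian law.* Fix a unit vector $c$. Put $Y(t)=-\sum_{w\in S}\log p(w\mid tc)$ and $D=t\,\frac{d}{dt}$. Let $\mathrm{Ent}$ and $\mathrm{Var}$ be the mean and variance of $-\log p(u\mid tc)$ when $u\sim p(\cdot\mid tc)$. Direct differentiation gives
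$$DY=Y-|S|\,\mathrm{Ent},\qquad D^2Y=DY+|S|\,\mathrm{Var}.$$
Any distribution on $n$ points has $\mathrm{Ent}\le\ell$ and $\mathrm{Var}\le C\ell^2$. Thus $|DY|\le Y+2\ell$, and on $[1/2,2]$ the function $Y+2\ell$ stays within a factor $2$ of its value at $1$.

Fix a large $B$. If $Y(1)>B\ell$, then $e^{-Y(t)}\le n^{1-B/2}$ on this interval. Otherwise $|Y'|\le C\ell$ and $|Y''|\le C\ell^2$ there, so
$$e^{-Y(t)}=e^{-Y(1)}\Big(1-Y'(1)(t-1)+O\big(\ell^2(t-1)^2e^{C\ell|t-1|}\big)\Big).$$
A Gaussian context is $tc$, with $c$ uniform and $t$ independent. Here $\mathbb Et=1+O(1/d)$, and $\sqrt d\,(t-1)$ is subgaussian. In particular $\Pr[t\notin[1/2,2]]$ is negligible. Averaging, with $\ell=o(\sqrt d)$, gives
$$(1+O(\ell^2/d))P_S+O(n^{1-B/2}).$$
The last term is absorbed when $B$ is large.

*Product law.* We use a multiplicative form of Lindeberg's replacement argument (see Chatterjee, 2006). Put $z=\sqrt d\,c$, $\bar v_u=v_u/\sqrt d$, and
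$$\varphi(z)=\prod_{w\in S}p(w\mid c),\qquad W_i(z)=\sum_{w\in S}\bar v_{w,i}^4+\sum_up(u\mid c)\,\bar v_{u,i}^4.$$
By (A.2), $\sum_iW_i\le C\kappa^4/d$ and $|\bar v_{u,i}|\le C\kappa\sqrt{\ell/d}\le1$.

The derivatives of $\log Z_c$ in $z_i$ are cumulants of $\bar v_{u,i}$ under $p(\cdot\mid c)$. Hence $|\partial_i^j\log\varphi|\le CW_i^{j/4}$ for $1\le j\le4$, and so $|\partial_i^4\varphi|\le C\varphi W_i$. Changing $z_i$ by $y$ changes each $p(u\mid c)$ by a factor at most $e^{2|y|}$, and therefore changes $\varphi W_i$ by a factor at most $e^{6|y|}$.

Under $\mathbb E_t$, let each $z_i$ independently follow its given law with probability $t$, and $N(0,1)$ otherwise. The derivative of $\mathbb E_t\varphi$ in $t$ is the sum over $i$ of the effect of exchanging these two laws in coordinate $i$. Their first three moments agree. Taylor expansion at $z_i=0$ gives
$$
\Big|\frac d{dt}\mathbb E_t\varphi\Big|\le C\sum_i\mathbb E_t\big[(\varphi W_i)|_{z_i=0}\big]\le C\sum_i\mathbb E_t[\varphi W_i]\le\frac{C\kappa^4}{d}\,\mathbb E_t\varphi.
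$$
The middle inequality uses independence and $\mathbb E_te^{-6|z_i|}\ge e^{-6}$. Integrating the logarithmic derivative over $[0,1]$ finishes the proof. ∎

### A.1 Averaging over the other words

We bound the gradient of $P_S$ with respect to the other word vectors. Its components are controlled by the probabilities of triples of words. Moments of those probabilities involve independent contexts, which are nearly orthogonal.

**Proof of Theorem 2.** Fix $S$ and condition on its vectors, assuming that they satisfy (A.1). All $L^k$ norms below are over the other vectors. Put $k=\lceil3\ell\rceil$ and $\delta=\eta/2$.

*Step 1: the gradient.* For $u\notin S$, write $S+u=S\cup\{u\}$. Then
$$\nabla_{\hat v_u}P_S=-|S|\,s_u\,\mathbb E_c\Big[c\prod_{w\in S+u}p(w\mid c)\Big].$$
The vector $\sqrt d\,c$ satisfies the hypothesis of Lemma 9(1). For any fixed $B$, separating the cases $P_{S+u}\ge n^{-B}$ and $P_{S+u}<n^{-B}$ gives
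$$\|\nabla_{\hat v_u}P_S\|\le C\sqrt{B\ell/d}\;s_u\,(P_{S+u}+n^{-B}). \tag{A.9}$$

*Step 2: decoupling the contexts.* Write $P_{S+u}^k$ as an expectation over independent uniform contexts $c_1,\dots,c_k$, with Gram matrix $\Sigma$. These contexts are the normalized columns of a Gaussian matrix. By (T5), $\|\Sigma-I\|\le\delta$ outside an event of probability $e^{-d/C}$. On that exceptional event, bound the product of emission probabilities by $1$.

On the main event, apply (A.3) to each $c_i$, with integration variable $\tau_i$. For each word $u'\notin S$, the vector $(\langle\hat v_{u'},c_i\rangle)_i$ is an independent copy of $\zeta\sim N(0,\Sigma)$. For $u'\ne u$, (T4) and $G^2\le G$ give
$$\mathbb E\prod_iG(\tau_i-s_{u'}\zeta_i)\le\prod_i(1-m_{s_{u'}}(\tau_i))^{1/2}.$$
The density of $\zeta$ is at most $\big(\frac{1+\delta}{1-\delta}\big)^{k/2}\le2^k$ times that of $N(0,(1+\delta)I)$. With $s'=s_u\sqrt{1+\delta}$, it follows that
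$$\mathbb E\prod_ig(\tau_i-s_u\zeta_i)\le2^k\prod_if_{s'}(\tau_i).$$
These two bounds do not involve the contexts. After dropping the restriction on $\Sigma$, the expectation over the $c_i$ factorizes. Using $\nu\le CF_\rho$ from (A.5), we get
$$\|P_{S+u}\|_{L^k}\le C\int F_\rho\,f_{s'}\,\Phi_{S+u}^{1/2}\,d\tau+e^{-d/(Ck)}. \tag{A.10}$$
The last term is negligible because $d=\omega(\ell^2)$.

*Step 3: bounding the integral.* We claim that
$$s_u\int F_\rho\,f_{s'}\,\Phi_{S+u}^{1/2}\,d\tau\le C\gamma_u^{1-\delta}Q_\rho. \tag{A.11}$$

First consider $f_{s'}$. We have $s'a(s')\le\sqrt{2J_{s'}(L)}$ and $J_{s'}\ge J_{s_u}/(1+\delta)$. Since $1/(1+\delta)>1-\delta$, Lemma 6 gives, for large $n$,
$$s_uf_{s'}(L)\le e^{-(1-o(1))J_{s'}(L)}\le\gamma_u^{1-\delta}.$$
By Lemmas 6 and 7, $f_{s'}$ decreases on $[L,\infty)$, and $f_{s'}(L-t)\le e^{Cht}f_{s'}(L)$ for $0\le t\le L/2$.

Next consider $F_\rho$. It is log-concave by (T1), and it is at most $1$. Lemma 7(4) gives $F_0(3L)\ge n^{-C}$. For a pair, apply Lemma 9(2) to $g(3L-r_wz_1)\,g(3L-r_{w'}z_2)$ to get $F_\rho(3L)\ge n^{-C}$ as well. By concavity, for $\tau\le2L$,
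$$(\log F_\rho)'(\tau)\ge\frac{\log F_\rho(3L)-\log F_\rho(2L)}{L}\ge-Ch.$$
Thus $F_\rho(L-t)\le e^{Cht}F_\rho(L)$ for $t\ge0$. Integrating over $[L,L+1/h]$, where $\Phi_S\ge1/C$, also gives
$$Q_\rho\ge F_\rho(L)/(Ch).$$

Now split the left side of (A.11) into three ranges and use Lemma 7(3).

- The range $\tau\ge L$ contributes at most $\gamma_u^{1-\delta}\int_L^\infty F_\rho\le C\gamma_u^{1-\delta}Q_\rho$.
- The range $L/2\le\tau<L$ contributes at most
$$C\gamma_u^{1-\delta}F_\rho(L)\int_0^\infty\exp\big(Cht-e^{ht/C}/C\big)\,dt\le C\gamma_u^{1-\delta}\frac{F_\rho(L)}h\le C\gamma_u^{1-\delta}Q_\rho.$$
- The range $\tau<L/2$ contributes at most $\kappa\,\Phi_{S+u}(L/2)^{1/2}$, which is negligible.

Since $\gamma_u^{1-\delta}Q_\rho\ge n^{-C}$, this proves (A.11).

*Step 4: concentration.* Choose $B$ in (A.9) so that $\kappa n^{-B}\le\gamma_uQ_\rho$ for all $u$. Combining (A.9)–(A.11) with $Q_\rho\le Cq_S$ gives
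$$\big\|\|\nabla_{\hat v_u}P_S\|\big\|_{L^k}\le C\sqrt{\ell/d}\;\gamma_u^{1-\delta}q_S.$$
By (T3) and Minkowski's inequality in $L^{k/2}$,
$$
\|P_S-q_S\|_{L^k}\le\frac{C\ell}{\sqrt d}\Big(\sum_u\gamma_u^{2-\eta}\Big)^{1/2}q_S\le\frac{C\ell}{\sqrt d}\,\|\gamma\|_2^{1-\eta}q_S.
$$
The last step is Jensen's inequality for the probability vector $\gamma$. By Markov's inequality, $|P_S-q_S|$ exceeds $e$ times this bound with probability at most $e^{-k}\le n^{-3}$. A union bound over $S$, together with the probability of (A.1), proves the theorem. ∎

## B Proofs of the corollaries

We first check that $\kappa=O(\sqrt\ell)$ implies regularity. The bounds $m_0(\tau)/2\le m_s(\tau)\le e^{s^2/2-\tau}$ give
$$\ell-O(1)\le L\le\ell+\kappa^2/2. \tag{B.1}$$
If $\kappa=O(\sqrt\ell)$, then $L\asymp\ell$, $L/(1+\kappa)\to\infty$ and $a(s_u)\asymp1$. Lemma 6 gives $\log(1/\gamma_u)\asymp\ell$ for every $u$, which implies (3.2).

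**Proof of Corollary 3.** By (B.1), $\kappa^2\le L\le2\ell$. So the scales are regular and (A.6) applies. Put $x=\sum_{w\in S}v_w/\sqrt d$ and $y_w=\langle x,v_w\rangle/\sqrt d$. By (A.1), $y_w\le(1+o(1))\kappa^2$. Gaussian tilting gives
$$F_\rho(\tau)=e^{\|x\|^2/2-|S|\tau}\;\mathbb E\prod_{w\in S}\exp\big(-e^{y_w+r_w\xi_w-\tau}\big).$$
For $z\ge0$ and $0<\lambda\le1$ we have $1-e^{-z}\le z^\lambda$. So the expectation differs from $1$ by at most
$$\sum_{w\in S}\exp\big(\lambda(y_w-\tau)+\lambda^2r_w^2/2\big).$$
Take $\lambda=\delta/2$ and $\tau_0=(1-\delta/4)L$. For $\tau\ge\tau_0$, each exponent is at most $-(\delta^2/4-o(1))L$, so the sum is $O(n^{-\mu})$. For bounded $\kappa$, take $\lambda=1$ and $\tau_0=\mu L$ instead, with the same conclusion.

The same calculation for $f_{s_u}$, integrated over $[\tau,\infty)$, gives
$$m_{s_u}(\tau)=(1+O(n^{-\mu}))\,e^{s_u^2/2-\tau}=O(n^{-\mu})\qquad(\tau\ge\tau_0).$$
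Summing at $\tau=L$ shows that $\sum_ue^{s_u^2/2}=(1+O(n^{-\mu}))Z$. Hence
$$\Phi_S(\tau)=\exp\big(-(1+O(n^{-\mu}))e^{L-\tau}\big)\qquad(\tau\ge\tau_0),$$
and $\Phi_S$ is negligible below $\tau_0$. Integrating yields
$$Q_\rho=(1+O(n^{-\mu}))\,e^{\|x\|^2/2}Z^{-|S|}.$$

It remains to bound $\epsilon$ in (A.6). We have $\kappa^4/d\le4\ell^2/d$ and
$$\|\gamma\|_2^{1-\eta}\,\ell/\sqrt d\le\ell^2/d+(\max_u\gamma_u)^{1-\eta}.$$
Since $\max_u\gamma_u\le e^{\kappa^2/2-L}$, the last term is $O(n^{-\mu})$ for small enough $\eta$. ∎

**Proof of Corollary 4.** The scales are regular, and $\kappa=(\beta+o(1))\sqrt{2\ell}$ with probability $1-o(1)$. Some word has $\gamma_u\ge1/n$, and $J_s$ decreases in $s$. So Lemma 6 gives $J_\kappa(L)\le(1+o(1))\ell$.

For each fixed $\sigma\in(0,1)$, there are $\Omega(n)$ words with $s_u\ge\sigma\kappa$, and one of them has $\gamma_u=O(1/n)$. Hence
$$J_\kappa(L)\ge\sigma^2J_{\sigma\kappa}(L)\ge(\sigma^2-o(1))\ell.$$
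Therefore $J_\kappa(L)\sim\ell$. This means $L\sim(1+\beta^2)\ell$ if $\beta<1$, and $L\sim2\beta\ell$ if $\beta>1$.

If $\beta<1$, then $\kappa^2/L\to2\beta^2/(1+\beta^2)<1$, and Corollary 3 applies.

If $\beta>1$, the formula for $\alpha_w$ follows from $L\sim2\beta\ell$. For fixed $\sigma<1$, the limit of $J_{\sigma\kappa}(L)/\ell$ exceeds $1$. So the words with $s_u<\sigma\kappa$ have total $\gamma$-mass $o(1)$. It follows that $\sum_u\gamma_uz^{a(s_u)}\to z^{1/\beta}$ for each $z>0$. For large $n$ and $z\ge1$, this sum is at least $z^{1/(2\beta)}$. By dominated convergence,
$$M(x)\to\int_0^\infty z^{x-1}e^{-z^{1/\beta}}\,dz=\beta\,\Gamma(\beta x),$$
uniformly on compact subsets of $(0,\infty)$. This gives the formula for $K_{ww'}$.

Finally, take the two words with the largest scales. They have $\lambda_w,\lambda_{w'}\to1$. Their directions are independent of the scales, so $\langle v_w,v_{w'}\rangle/d$ has mean zero and variance $O(\ell^2/d)=o(1)$. By (4.3), their PMI tends to $-\log\beta$ in probability. For any value of $Z$, (2.1) would make it tend to $0$. ∎

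**Proof of Corollary 5.** Set $L=A\ell$. The function $s\mapsto m_s(L)$ is continuous, is at most $n^{-A}$ at $s=0$, and tends to $1/2$ as $s\to\infty$. So we can choose $s_w$ with $m_{s_w}(L)=p^*(w)$. Then $\log Z=L$ and $\gamma=p^*$. By (A.7) and $\max_wp^*(w)\to0$, we have $\kappa=o(\ell)$. The scales are therefore regular.

By (A.6) and Lemmas 6 and 8,
$$p(w)\asymp f_{r_w}(L)/\alpha_w\asymp m_{r_w}(L).$$
Gaussian integration by parts gives $\partial_sm_s=-sf_s'$. For $s$ between $s_w$ and $r_w$, Lemmas 6 and 7 then give
$$0\le s\,\partial_s\log m_s(L)=(1+o(1))\,s^2a(s)^2\le C\ell.$$
If $s_w>0$, then $|\log(r_w/s_w)|\le C\sqrt{\ell/d}$ by (A.1), and if $s_w=0$, then $r_w=0$. In both cases $\log m_{r_w}(L)=\log p^*(w)+O(\ell^{3/2}/\sqrt d)$. This proves the estimate for $p(w)$.

Zipf's law has entropy $(1/2+o(1))\ell$ and satisfies (3.2) with $A=3$. For this choice,
$$J_{r_w}(L)\sim\log(1/p^*(w))\le(1+o(1))\ell.$$
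Thus $J_{r_w}(L)<L/2$, which forces $r_w^2>L$. Consequently
$$(\alpha_wr_w)^2=L^2/r_w^2=2J_{r_w}(L)\sim2\log(1/p^*(w)).$$
Substituting in (4.3) completes the proof. ∎
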